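\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\KL{\mathrm{KL}}
\def\ip#1#2{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\title{Conformal Risk Control without Stability:\\ The Optimal Rate for Many Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal risk control applies to non-monotonic and vector-valued losses when the algorithm is leave-one-out stable, and the stability constant is then added to the risk. We show how to cancel this error. Under a condition on the loss alone, any algorithm can be modified with probability $\delta$ so that leave-one-out errors in a set of size proportional to $\delta$ are removed. For $d$ risks and $n$ exchangeable datapoints, the remaining error is $\delta\sqrt d/n$ up to logarithms. Taking $\delta=1$ dispenses with stability entirely. The condition requires neither monotonicity nor a parameter that is safe for all the risks. For multigroup risks and for gradients of convex Lipschitz losses bounded below, the optimal Euclidean error is exactly of order $\min\{\sqrt d/n,1/\sqrt n\}$. As an application, we debias a predictor on $d$ overlapping groups at rate $\tilde O(\sqrt d/n)$, with no eigenvalue assumption.
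\end{abstract}

\section{Introduction}

Let $D_{1:n+1}=(Z_1,\ldots,Z_{n+1})$ be exchangeable, with $Z_i=(X_i,Y_i)$. We observe the calibration set $D_{1:n}$ and are evaluated on $Z_{n+1}$. There are $d\ge1$ losses, which depend on a parameter $\theta$ in an arbitrary space $\Theta$. Subtracting the target levels $\alpha$ from the losses gives a vector $g(z;\theta)\in\R^d$. We want to choose $\hat\theta$ from $D_{1:n}$ so that
\begin{equation}\label{eq:goal}
\big\|\E[g(Z_{n+1};\hat\theta)]\big\|
\end{equation}
is as small as possible. This keeps every risk close to its target from both sides. One-sided control follows by adding slack variables, as in Section~\ref{sec:general}. Here $\|\cdot\|$ is the $\ell_p$ norm for some $p\in[2,\infty)$, and $p=\max\{2,\log d\}$ gives the maximum norm up to a factor $e$.

Conformal risk control \cite{ABF24}, which extends conformal prediction \cite{VGS05}, treats a single monotonic loss. Angelopoulos \cite[Theorems 1 and 2]{Ang26} treats general losses through the leave-one-out risk of a symmetric algorithm $\A$,
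\[
L_\A(D)=\frac1{|D|}\sum_{i=1}^{|D|}g(z_i;\A(D_{-i})).
\]
In that work, $\A$ is $\beta$-stable if $\E L_\A(D_{1:n+1})$ exceeds the expected in-sample risk of a reference algorithm $\A^*$ by at most $\beta$. The test risk of $\A$ then exceeds that in-sample risk by at most $\beta$. The excess is paid for by running $\A^*$ at level $\alpha-\beta$. With several risks, this lower level may be unattainable. For an equality constraint, such as unbiasedness on a group, lowering the level only moves the error to the other side.

Our approach is to estimate the direction of the error and occasionally push against it. For $\kappa\in[0,1]$, call $g$ \emph{$\kappa$-steerable} if there are parameters $(\theta_w)_{w\in\R^d}$, and compact convex subsets $K_z$ of the unit ball containing $0$, such that for all $z$ and $w$,
\begin{equation}\label{eq:steer}
\|g(z;\theta_w)\|\le1,\qquad \ip{w}{g(z;\theta_w)}\le\min_{k\in K_z}\ip wk,\qquad \kappa\, g(z;\theta_w)\in K_z .
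\end{equation}
Thus $\theta_w$ pushes against $w$ at least as hard as any point of $K_z$, and its side effects lie in $K_z/\kappa$. The condition involves no algorithm and no distribution, and it says nothing about the other parameters. Write $K_D=|D|^{-1}\sum_{z\in D}K_z$ and
\[
\epsilon_T=C\sqrt p\,\min\left\{\frac{\sqrt{d\log(eT)}}{\kappa T},\ \frac1{\sqrt T}\right\}.
\]
Throughout, $C$ and $c$ denote positive universal constants.

\begin{theorem}\label{thm:main}
Let $D_{1:n+1}$ be exchangeable, $g$ be $\kappa$-steerable, and $\A$ be any symmetric algorithm. Fix $1\le m\le n$, $\delta\in[0,1]$, and a symmetric function $\tau$ on datasets of size $m+1$ with $\tau(D)\in\frac12K_D$. There is a symmetric randomized algorithm $\widetilde\A$, not depending on the distribution, which with probability $1-\delta$ runs $\A$ on a random subsample of size $m$, and which satisfies
\[
\Big\|\E\big[g(Z_{n+1};\widetilde\A(D_{1:n}))\big]-\E\big[(1-\delta)L_\A(D_{1:m+1})+\delta\,\tau(D_{1:m+1})\big]\Big\|\le\delta\,\epsilon_{n+1-m}.
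\]
In particular, $\tau$ can be chosen so that
\begin{equation}\label{eq:main}
\Big\|\E\big[g(Z_{n+1};\widetilde\A(D_{1:n}))\big]\Big\|\le\E\dist\Big((1-\delta)L_\A(D_{1:m+1}),\,-\tfrac\delta2K_{D_{1:m+1}}\Big)+\delta\,\epsilon_{n+1-m}.
\end{equation}
\end{theorem}

For $\delta=0$ and $m=n$, steerability is not used, $\widetilde\A=\A$, and the first display gives both theorems of \cite{Ang26}. For $0<\delta<1$, a leave-one-out error in $-\frac\delta2K_D$ no longer contributes to the risk. For $\delta=1$, the distance in \eqref{eq:main} is zero, so the error is at most $\epsilon_n$ with no stability hypothesis. The theorem follows from a deterministic statement proved in Section~\ref{sec:algorithm}.

\begin{proof}
Extend $\tau$ to larger datasets by averaging over subsets of size $m+1$. Proposition~\ref{prop:core} gives a symmetric algorithm $\B$ with $\|L_\B(D)-\tau(D)\|\le\epsilon_{n+1-m}$ for every dataset $D$ of size $n+1$. Let $\widetilde\A$ run $\B$ with probability $\delta$, and otherwise run $\A$ on a uniform subsample of size $m$. By exchangeability, its test risk is
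\[
(1-\delta)\E L_\A(D_{1:m+1})+\delta\,\E L_\B(D_{1:n+1}),
\]
and $\E\tau(D_{1:n+1})=\E\tau(D_{1:m+1})$. This proves the first claim. For \eqref{eq:main}, let $\tau(D)$ minimize $\|(1-\delta)L_\A(D)+\delta k\|$ over $k\in\frac12K_D$.
\end{proof}

In the Euclidean norm with $\delta=1$, the logarithm of the sample size can be removed, and the resulting rate is optimal.

\begin{theorem}\label{thm:sharp}
Let $p=2$.
\begin{enumerate}
\item[(a)] For every $\kappa$-steerable $g$ there is a symmetric randomized algorithm such that, for every exchangeable distribution, \eqref{eq:goal} is at most
\[
C\min\left\{\frac{\sqrt{d\log(2/\kappa)}}{\kappa n},\ \frac1{\sqrt n}\right\}.
\]
\item[(b)] For all $n\ge1$, $d\ge2$ and $\kappa\in[0,1]$ there is a $\kappa$-steerable $g$ such that, for every algorithm, some i.i.d.\ distribution makes \eqref{eq:goal} at least
\[
c\min\left\{\frac{\sqrt d}{\kappa n},\ \frac1{\sqrt n}\right\}.
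\]
\end{enumerate}
\end{theorem}

Other recent results for a single non-monotonic loss give excess risk of order $\sqrt{\log|\Theta|/n}$ on a finite grid \cite{ALG26}, or assume Lipschitz continuity and replace-one stability \cite{PFP26}. The case $\kappa=0$, $K_z=\{0\}$ of \eqref{eq:steer} is Blackwell's approachability condition \cite{Bla56}, and the $1/\sqrt T$ part of $\epsilon_T$ is his argument. The new part is the rate $\sqrt d/(\kappa n)$. Its proof draws on the link between approachability and online learning \cite{ABH11}, on continuous exponential weights \cite{HAK07}, and on re-solving with the remaining budget in online linear programming \cite{LY22}.

\subsection{Non-Monotonic Multigroup Losses are Steerable}

In the basic example, a scalar loss depends on an action $a$, such as a threshold, and $x\in\R^d$ records group memberships. Only two of the actions need to satisfy a sign condition.

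\begin{proposition}\label{prop:groups}
Let $z=(x,y)$ with $\|x\|\le1$, and let $e(z;a)\in[-1,1]$. Suppose there are actions with $e(z;a_0)\le0\le e(z;a_1)$ for all $z$. Let $\theta$ range over maps from features to actions. Then $g(z;\theta)=x\,e(z;\theta(x))$ is $1$-steerable, with $K_z=x\cdot[e(z;a_0),e(z;a_1)]$.
\end{proposition}
\begin{proof}
Set $\theta_w(x)=a_0$ if $\ip wx\ge0$, and $\theta_w(x)=a_1$ otherwise. Then $g(z;\theta_w)$ is a minimizer of $\ip w\cdot$ on the segment $K_z$, which contains $0$.
\end{proof}

The choice $e=\ell-\alpha$ gives multigroup risk control for a possibly non-monotonic loss $\ell$. The choice $e=a-y$ with $a,y\in[0,1]$ gives multigroup unbiasedness, for which no fixed parameter, even a randomized one, works for all distributions. With a single risk, Theorem~\ref{thm:main} divides the stability error by almost a factor of $n$, provided stability holds on each dataset.

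\begin{corollary}
Let $\ell\in[0,1]$ satisfy $\ell(z;a_0)\le\alpha-r$ and $\ell(z;a_1)\ge\alpha+r$ for some $r>0$, and put $g=\ell-\alpha$. Suppose $|L_\A(D_{1:m+1})|\le\beta\le r/2$ almost surely, where $m=\lceil n/2\rceil$. Then with $\delta=2\beta/r$,
\[
\big|\E[\ell(Z_{n+1};\widetilde\A(D_{1:n}))]-\alpha\big|\le\frac{C\beta\sqrt{\log(n+1)}}{rn}.
\]
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:groups} with $d=1$ and $x=1$. Since $K_D\supseteq[-r,r]$, the distance in \eqref{eq:main} vanishes.
\end{proof}

Section~\ref{sec:methods} constructs $\B$ and treats further classes of losses. Section~\ref{sec:lower} proves the lower bounds. Theorem~\ref{thm:sharp}(a) is proved in the appendix.

\section{Methods}\label{sec:methods}

\subsection{Setup and Notation}

Put $N=n+1$. Subsets of a dataset are subsets of its indices, so repeated entries are allowed, and $\avg$ denotes a uniform average. Parameters may be randomized, in which case $g(z;\theta)$ includes the average over the independent randomization. All maps are assumed measurable, and $g(Z_{m+1};\A(D_{1:m}))$ is assumed integrable.

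Let $\|\cdot\|_*$ be the dual norm. For $w\ne0$, let $w^\sharp$ be the unit vector with $\ip w{w^\sharp}=\|w\|_*$, and set $0^\sharp=0$. The coordinates of $w^\sharp$ have the same signs as those of $w$. We write $y=y_+-y_-$ for positive and negative parts. Define
\[
h_z(u)=\max_{k\in K_z}\ip{-u}{k},\qquad H_I(u)=\avg_{i\in I}h_{z_i}(u).
\]
These are the support functions of $-K_z$ and $-K_I$. They are nonnegative, convex, positively homogeneous and $1$-Lipschitz for $\|\cdot\|_*$.

Let $Q_s(u)=(p-1)\|u\|_*^2/(2s^2)$. Call a probability measure \emph{$s$-regular} if its density is proportional to $e^{-V}$, where $V-Q_s$ is finite and convex. We use the following standard facts.
\begin{enumerate}
\item[(F1)] The function $\frac12\|\cdot\|^2$ is $(p-1)$-smooth for $\|\cdot\|$, and $Q_s$ is $s^{-2}$-strongly convex for $\|\cdot\|_*$ \cite{BCL94}.
\item[(F2)] Under an $s$-regular measure, integration by parts gives $\E\ip{\nabla V(u)}{u-v}=d$ for every $v$. By convexity, $\E V(u)\le V(v)+d$. Taking $v$ to be the mode $u_0$ and using (F1) gives $\E\|u-u_0\|_*^2\le2ds^2$.
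\item[(F3)] If $p=2$, an $s$-regular measure satisfies $\E|F|\le\sqrt{\pi/2}\,s\,\E\|\nabla F\|_2$ for every locally Lipschitz $F$ with median $0$. This is the Cheeger inequality implied by Gaussian isoperimetry \cite{BL96}.
\item[(F4)] Under an $s$-regular measure, $\E e^{t(F-\E F)}\le e^{t^2s^2/2}$ for all $t$ and every $F$ that is $1$-Lipschitz for $\|\cdot\|_*$ \cite{BL00}.
\end{enumerate}
We also use the Donsker--Varadhan inequality $\E_\rho f\le\log\E_\pi e^f+\KL(\rho\|\pi)$.

\subsection{The Steering Algorithm}\label{sec:algorithm}

Fix $m$ and $\tau$ as in Theorem~\ref{thm:main}, and let $T=N-m$. For $|I|>m+1$, let $\tau(I)$ be the average of $\tau$ over the subsets of $I$ of size $m+1$. Convexity gives $\tau(I)\in\frac12K_I$.

We attach an accumulated error $S(I)$ and a direction $w(I)$ to each dataset $I$ with $m\le|I|\le N$. Set $S(I)=0$ if $|I|=m$, and otherwise
\begin{equation}\label{eq:recursion}
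S(I)=\avg_{i\in I}\big[S(I_{-i})+g_i\big]-\tau(I),\qquad g_i=g(z_i;\theta_{w(I_{-i})}).
\end{equation}
For $\kappa>0$, put $s=\kappa/300$ and $\lambda_t=(N+2-t)/4$, and let $\pi_0$ have density proportional to $e^{-Q_s}$. Define $w(I)$ as the mean of the $s$-regular measure
\begin{equation}\label{eq:gibbs}
\pi_I(du)=\exp\big(\ip u{S(I)}-\lambda_{|I|}H_I(u)-\psi(I)\big)\,\pi_0(du),
\end{equation}
where $\psi(I)$ is the logarithm of the normalizing constant. The term $\lambda_{|I|}H_I$ discounts the errors that can still be undone as the dataset grows. When the second entry of the minimum in $\epsilon_T$ is the smaller, we use $w(I)=\nabla(\frac12\|\cdot\|^2)(S(I))$ instead.

The algorithm $\B$ draws a size uniformly from $\{m,\ldots,n\}$, draws a uniform subsample $I$ of that size from the calibration set, and returns $\theta_{w(I)}$.

\begin{proposition}\label{prop:core}
For every dataset $D$ of size $N$, $\|L_\B(D)-\tau(D)\|\le\epsilon_T$.
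\end{proposition}

The difficulty is that $g_i$ pushes against $w(I_{-i})$, whereas the analysis needs it to push against $w(I)$. We do not show that these two directions are close. The next two lemmas charge the mismatch to $\KL(\pi_I\|\pi_{I_{-i}})$, and the averaging in \eqref{eq:recursion} lowers $\psi$ by exactly that amount.

\begin{lemma}\label{lem:mgf}
Let $p=2$. Under an $s$-regular measure in any dimension, every $L$-Lipschitz $f$ with $4sL\le1$ satisfies
\[
\log\E e^f\le\E f+4sL\,\E|f|.
\]
\end{lemma}
\begin{proof}
Let $M$ be a median of $f$, $\Delta=|f-M|$, and $\phi(y)=e^y-1-y$. Since $\phi'(y)=\phi(y)+y$, applying (F3) to $\operatorname{sign}(f-M)\phi(\Delta)$ gives $\E\phi(\Delta)\le2sL\,\E[\phi(\Delta)+\Delta]$. These expectations are finite by (F4). Hence $\E\phi(\Delta)\le4sL\,\E\Delta\le4sL\,\E|f|$. Finally,
\[
\log\E e^{f-M}\le\E e^{f-M}-1\le\E[f-M]+\E\phi(\Delta).\qedhere
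\]
\end{proof}

\begin{lemma}\label{lem:key}
Let $\pi$ and $\rho$ be $s$-regular with $s=\kappa/300$, and let $w_\pi$ and $w_\rho$ be their means. For every $z$,
\[
\ip{w_\rho}{g(z;\theta_{w_\pi})}\le-h_z(w_\rho)+\tfrac14\E_\rho h_z+\KL(\rho\|\pi).
\]
\end{lemma}
\begin{proof}
Fix $k\in K_z$, and put $\xi_1=\ip u{g(z;\theta_{w_\pi})}$ and $\xi_2=\ip uk$. By \eqref{eq:steer},
\begin{equation}\label{eq:xi}
(\xi_1)_-\le h_z(u)/\kappa,\qquad(\xi_2)_-\le h_z(u),\qquad\E_\pi\xi_1\le\min\{0,\E_\pi\xi_2\}.
\end{equation}
If $\|x\|\le1$, then $Q_s(u)-\ip ux^2/(2s^2)$ is convex by (F1). Marginals of log-concave functions are log-concave \cite{Pre73}. So under $\pi$, each $\xi_j$ is either identically zero or has an $s$-regular law on the Euclidean line.

Let $a=\kappa/8$, $f_1(y)=2y-2ay_-$ and $f_2(y)=-2y-2ay_-$. Both functions are $3$-Lipschitz and vanish at $0$. Lemma~\ref{lem:mgf}, together with $36s\le a$ and $|y|=y+2y_-$, gives
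\[
\log\E_\pi e^{f_j(\xi_j)}\le\E_\pi f_j(\xi_j)+a\,\E_\pi[\xi_j+2(\xi_j)_-].
\]
The right side equals $(2+a)\E_\pi\xi_1$ for $j=1$, and $-(2-a)\E_\pi\xi_2$ for $j=2$. By \eqref{eq:xi}, the sum of these is nonpositive. Adding the two Donsker--Varadhan inequalities therefore gives $\E_\rho[f_1(\xi_1)+f_2(\xi_2)]\le2\KL(\rho\|\pi)$. Using \eqref{eq:xi} again,
\[
\ip{w_\rho}{g(z;\theta_{w_\pi})-k}\le a(1/\kappa+1)\E_\rho h_z+\KL(\rho\|\pi).
\]
Note that $a(1/\kappa+1)\le1/4$, and maximize over $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Unrolling \eqref{eq:recursion} gives
\[
S(D)=\sum_{t=m+1}^N\ \avg_{|I|=t}\Big[\avg_{i\in I}g(z_i;\theta_{w(I_{-i})})-\tau(I)\Big]=T\big(L_\B(D)-\tau(D)\big),
\]
so it suffices to bound $\|S(D)\|$.

First consider $w(I)=\nabla(\frac12\|\cdot\|^2)(S(I))$. Write $\tau(I)=\avg_ik_i$ with $k_i\in K_{z_i}$. Then $\ip{w(I_{-i})}{g_i-k_i}\le0$, so convexity and (F1) give
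\[
\|S(I)\|^2\le\avg_i\|S(I_{-i})+g_i-k_i\|^2\le\avg_i\|S(I_{-i})\|^2+4(p-1).
\]
Thus $\|S(D)\|\le2\sqrt{pT}$.

Now consider \eqref{eq:gibbs}. Fix $I$ of size $t>m$, write $w=w(I)$, and let $\E_I$ denote expectation under $\pi_I$. For $J=I$ and for $J=I_{-i}$,
\begin{equation}\label{eq:identity}
\psi(J)=\ip w{S(J)}-\lambda_{|J|}\E_IH_J-\KL(\pi_I\|\pi_0)+\KL(\pi_I\|\pi_J).
\end{equation}
We have $\avg_iH_{I_{-i}}=H_I$, $\lambda_{t-1}-\lambda_t=\frac14$, and $-\ip w{\tau(I)}\le\frac12H_I(w)$. Therefore, by \eqref{eq:identity} and Lemma~\ref{lem:key},
\begin{align*}
\psi(I)-\avg_i\psi(I_{-i})&=\avg_i\big[\ip w{g_i}-\KL(\pi_I\|\pi_{I_{-i}})\big]-\ip w{\tau(I)}+\tfrac14\E_IH_I\\
&\le\tfrac12\big(\E_IH_I-H_I(w)\big).
\end{align*}
Apply (F2) with $v=w$, and Jensen's inequality to the convex function $V-\lambda_tH_I$. This gives
\begin{equation}\label{eq:gap}
\E_IH_I-H_I(w)\le d/\lambda_t .
\end{equation}
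Since $\psi(I)\le0$ when $|I|=m$, induction yields $\psi(D)\le\sum_{t=m+1}^N2d/(N+2-t)\le2d\log(eT)$.

For a lower bound on $\psi(D)$, note that $\lambda_NH_D(u)\le\frac12\|u\|_*\le Q_s(u)+1$. Substitute $u=u_1+v$ and use $Q_s(u_1+v)\le2Q_s(u_1)+2Q_s(v)$ to get
\[
\psi(D)\ge-1+\ip{u_1}{S(D)}-4Q_s(u_1)+\log\frac{\int e^{\ip v{S(D)}-4Q_s(v)}dv}{\int e^{-Q_s(v)}dv}.
\]
By symmetry and scaling, the ratio is at least $2^{-d}$. Maximizing over $u_1$ gives
\begin{equation}\label{eq:final}
\psi(D)\ge\frac{s^2\|S(D)\|^2}{8(p-1)}-2d.
\end{equation}
The two bounds on $\psi(D)$ give $\|S(D)\|\le C\sqrt{pd\log(eT)}/\kappa$.
\end{proof}

\subsection{Steerable Losses}

\subsubsection{General Bounded Losses}\label{sec:general}

On a finite parameter space, a reference algorithm that is valid in sample on every dataset already implies $0$-steerability, once slack variables are added.

\begin{proposition}\label{prop:general}
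Let $\Theta$ be finite and $\|g\|\le1$. Suppose $\avg_{z\in D}g(z;\A^*(D))\preceq0$ for every dataset $D$, where $\preceq$ is the coordinatewise order. Then some symmetric randomized algorithm satisfies
\[
\big\|\big(\E[g(Z_{n+1};\hat\theta)]\big)_+\big\|\le C\sqrt{p/n}
\]
for every exchangeable distribution.
\end{proposition}
\begin{proof}
Fix $w$ and finitely many datapoints. Every distribution $P$ on them with rational weights has $\min_\theta\E_P\ip{w_+}{g(Z;\theta)}\le0$, and by continuity so does every other distribution on them. The minimax theorem gives a randomized $\theta_w$ with $\ip{w_+}{g(z;\theta_w)}\le0$ at each of these datapoints. By compactness of the simplex, one $\theta_w$ works for all $z$.

Add a slack vector $r\succeq0$ to the parameter, and put $\tilde g=(g+r)/2$. With $r=(w_-)^\sharp$,
\[
\ip w{g(z;\theta_w)+r}\le-\ip{w_-}{g(z;\theta_w)}-\|w_-\|_*\le0.
\]
So $\tilde g$ is $0$-steerable with $K_z=\{0\}$. Apply Theorem~\ref{thm:main} with $\delta=m=1$, and use $g\preceq2\tilde g$.
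\end{proof}

Section~\ref{sec:lower} shows that the rate $n^{-1/2}$ cannot be improved here, even for $d=2$. Some further condition on the loss is therefore necessary for a $1/n$ guarantee.

\subsubsection{Monotone Maps}

A map on $\R^d$ is monotone if $\ip{g(\theta)-g(\theta')}{\theta-\theta'}\ge0$ for all $\theta,\theta'$. Up to a sign, this is the multidimensional form of the assumption in \cite{ABF24}. Such maps are $1$-steerable in a limiting sense, which is enough for our purposes.

\begin{proposition}\label{prop:monotone}
Let $\Theta=\R^d$ and $\|g\|\le1$. Suppose that each $g(z;\cdot)$ is monotone, and that the closed convex hull $K_z$ of its range contains $0$. Then Theorems~\ref{thm:main} and \ref{thm:sharp}(a) hold with these sets and $\kappa=1$.
\end{proposition}

The proposition covers any subgradient $g=\nabla\ell$ of a convex $1$-Lipschitz loss that is bounded below. Indeed, if $0\notin K_z$, then $\ell(z;\cdot)$ tends to $-\infty$ along a separating direction. Together with Proposition~\ref{prop:lower}, this shows that the minimax Euclidean norm of the expected test gradient is of order $\min\{\sqrt d/n,1/\sqrt n\}$.

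\subsection{Guarantees for Convex Risk Minimization}

With $\delta=1$, the algorithm controls the expected gradient but need not have a small loss. To obtain both, we apply Theorem~\ref{thm:main} with a small $\delta$. For $\A$ we take the regularized exponential mechanism from differential privacy \cite{GLL22,GLLST23}, whose leave-one-out error turns out to lie close to $-\frac\delta2K_D$ on every dataset.

\begin{proposition}\label{prop:convex}
Let $\ell(z;\cdot)\ge0$ be convex on $\R^d$, with $\|\nabla\ell\|\le1$ and $\ell(z;0)\le1$. Let $\delta\in[1/n,1)$ and $b=\delta^{-3/2}\sqrt{pd\log(n+1)}/n$. There is a symmetric randomized algorithm such that, for every exchangeable distribution,
\[
\big\|\E[\nabla\ell(Z_{n+1};\hat\theta)]\big\|\le Cb.
\]
Moreover, there is an event $\mathcal G$ of probability $1-\delta$, independent of the data, with
\[
\E[\ell(Z_{n+1};\hat\theta)\mid\mathcal G]\le\inf_\theta\big\{\E[\ell(Z_{n+1};\theta)]+Cb^2\|\theta\|_*^2\big\}+4\delta.
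\]
\end{proposition}

The gradient bound in \cite[Corollary 5]{Ang26} assumes Lipschitz gradients, where we assume bounded ones. It is of order $1/((\mu+\lambda)n)$ plus a bias $\lambda\E\hat\theta$, where $\mu$ is the strong convexity constant and $\lambda$ is the ridge penalty. For $\mu=0$ and bounded $\E\hat\theta$, balancing these terms gives $n^{-1/2}$. Proposition~\ref{prop:convex} with $\delta=1/\log n$ gives $\tilde O(\sqrt d/n)$, with neither smoothness nor strong convexity. Areces, Duchi and Sommers \cite{ADS26} also randomize in order to handle nonsmooth losses and monotone maps. They seek a single nearly stationary point, whereas \eqref{eq:goal} concerns the mean of the gradient.

Our last example is multigroup unbiasedness, an in-expectation form of multiaccuracy \cite{KGZ19}.

\begin{corollary}\label{cor:groups}
Let $X_i\in\{0,1\}^d$ and $Y_i\in[0,1]$, let $f$ be a fixed predictor with values in $[0,1]$, and let $\delta\in[1/n,1)$. There is a predictor $\hat f$ with values in $[0,1]$, computed deterministically from $D_{1:n}$, such that
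\[
\max_{j\le d}\Big|\E\big[X_{n+1,j}\big(\hat f(X_{n+1})-Y_{n+1}\big)\big]\Big|\le\frac{C\sqrt{d\log(2d)\log(n+1)}}{\delta^{3/2}\,n}
\]
and $\E(\hat f(X_{n+1})-Y_{n+1})^2\le\E(f(X_{n+1})-Y_{n+1})^2+9\delta$.
\end{corollary}
\begin{proof}
Take $p=\max\{2,\log d\}$, so that $\|x\|\le3$. Let $\Pi$ be the projection onto $[0,1]$, and set
\[
f_\theta(x)=\Pi\big(f(x)+\ip\theta x/3\big),\qquad\ell(z;\theta)=\int_y^{f(x)+\ip\theta x/3}(\Pi(t)-y)\,dt.
\]
This loss is convex, with gradient $x(f_\theta(x)-y)/3$. It is at least $\frac12(f_\theta(x)-y)^2$, with equality at $\theta=0$. Apply Proposition~\ref{prop:convex}, and let $\hat f$ be the average of $f_{\hat\theta}$ over the algorithm's randomness. The first claim follows by linearity. Given $\mathcal G$, the mean squared error of $f_{\hat\theta}$ exceeds that of $f$ by at most $8\delta$, and off $\mathcal G$ it is at most $1$. Jensen's inequality gives the second claim.
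\end{proof}

The corresponding bound in \cite[Corollary 6]{Ang26} is of order $d^{3/2}/(\mu n)$. It allows unbounded labels, but it needs an almost sure lower bound $\mu>0$ on the eigenvalues of the empirical Gram matrix. No such bound exists for i.i.d.\ binary features with $d\ge2$, because all the $X_i$ can coincide. For the miscoverage loss, Gibbs, Cherian and Cand\`es \cite{GCC25} obtain an error of order $d/n$, and exact coverage after randomization; see \cite{BAJB24,AG26} for related work on risk control. The next section shows that exactness is impossible for the mean.

\section{Lower Bounds}\label{sec:lower}

We begin with multigroup unbiasedness, for which $\kappa=1$.

\begin{proposition}\label{prop:lower}
Let $X_i\in\{0,1\}^d$ and $Y_i\in\{0,1\}$. For any randomized algorithm returning a predictor $\hat f$ with values in $[0,1]$, put $v=\E[X_{n+1}(\hat f(X_{n+1})-Y_{n+1})]$. There is an i.i.d.\ distribution with disjoint groups for which $\|v\|_2\ge\sqrt{\min\{d,n\}}/(8n)$. There is also an i.i.d.\ distribution for which $\|v\|_\infty\ge\sqrt{\min\{d,n\}}/(36n)$.
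\end{proposition}
\begin{proof}
Give mass $1/(2n)$ to each of $b\le n$ distinct nonzero points $x_j$, with labels $\omega_j\in\{0,1\}$. Put the remaining mass on $(x,y)=(0,0)$. Let $e_j=\E\hat f(x_j)-\omega_j$, so that $v=\sum_je_jx_j/(2n)$ and $|e_j|=\E|\hat f(x_j)-\omega_j|$. The point $x_j$ is absent from $D_{1:n}$ with probability at least $1/2$. Hence $|e_j|$ averages to at least $1/4$ over uniform $\omega$, and some $\omega$ has $\|e\|_2\ge\sqrt b/4$.

For the first claim, take $b=\min\{d,n\}$ standard basis vectors. For the second, let $b$ be the largest power of two not exceeding $\min\{d,n\}$. Let $U$ be a $b\times b$ Hadamard matrix whose first column is all ones. Put $x_{j,k}=(1+U_{jk})/2$ for $k\le b$, and $x_{j,k}=0$ otherwise. Then $(2v_k-v_1)_{k\le b}=U^\top e/(2n)$ has Euclidean norm at least $b/(8n)$. Therefore $3\|v\|_\infty\ge\sqrt b/(8n)$.
\end{proof}

For small $\kappa$, we use many copies of the problem of choosing between two experts, and apply Assouad's method.

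\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
A $1$-steerable loss is $\kappa$-steerable for every $\kappa$. So Propositions~\ref{prop:groups} and \ref{prop:lower} settle the case $\kappa>1/64$.

Let $\kappa\le1/64$ and $b=\min\{\lfloor d/2\rfloor,n\}$. A datapoint is either a null point, for which $g=0$ and $K_z=\{0\}$, or a pair $(j,\xi)$ with $j\le b$ and $\xi=\pm1$. A parameter consists of $q_j\in[0,1]$ and $r_j\in[-4\kappa,2]^2$ for each $j$. The vector $g((j,\xi);\theta)$ equals
\[
\tfrac14\big(\xi\,(q_j,q_j-1)+r_j\big)
\]
in the $j$th pair of coordinates, and is zero elsewhere.

To define $\theta_w$, let $v$ be the $j$th pair of coordinates of $w$. Choose $q_j$ with $\ip{v_+}{(q_j,q_j-1)}=0$, and set $r_j=2(v_-)^\sharp-4\kappa(v_+)^\sharp$. Then $\|g\|\le1$ and
\[
4\ip wg\le-\|v_-\|-4\kappa\|v_+\|\le-4\kappa\|v\|.
\]
So \eqref{eq:steer} holds with $K_z$ the disc of radius $\kappa$ in the $j$th coordinate plane.

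Put $\mu=\max\{32\kappa,\sqrt{b/(6n)}\}\le1/2$ and $\gamma=1/(6n\mu^2)\le1/b$. For $\omega\in\{\pm1\}^b$, give $(j,\xi)$ mass $\gamma(1+\xi\omega_j\mu)/2$, and give the remaining mass to the null point. If $\omega_j=1$, the first coordinate of the $j$th pair of $\E g$ is at least $\frac\gamma4(\mu\E\hat q_j-4\kappa)$. If $\omega_j=-1$, the second is at least $\frac\gamma4(\mu(1-\E\hat q_j)-4\kappa)$.

Two laws of $D_{1:n}$ that differ only in $\omega_j$ have divergence $n\gamma\mu\log\frac{1+\mu}{1-\mu}\le3n\gamma\mu^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two lower bounds thus average to at least $\frac\gamma4(\mu/4-4\kappa)\ge\gamma\mu/32$. Summing over $j$ and applying Cauchy--Schwarz, some $\omega$ has
\[
\|(\E g)_+\|_2\ge\frac{\sqrt b\,\gamma\mu}{32}=\frac{\sqrt b}{192\,n\mu}\ge c\min\left\{\frac{\sqrt d}{\kappa n},\frac1{\sqrt n}\right\}.\qedhere
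\]
\end{proof}

For $\kappa=0$ and $d=2$, restrict this example to $r_1=0$ and $q_1\in\{0,1\}$. The reference algorithm that takes $q_1=0$ exactly when $\sum_i\xi_i\ge0$ is valid on every dataset. Hence the rate in Proposition~\ref{prop:general} is optimal in $n$.

\section{Discussion}

For a steerable loss, the leave-one-out error of an algorithm can be cancelled by an occasional correction, and risk control requires no stability assumption. For each fixed $\kappa>0$, the optimal Euclidean error is of order $\min\{\sqrt d/n,1/\sqrt n\}$. If one assumes only that a valid reference algorithm exists, the optimal error is of order $n^{-1/2}$ as soon as there are two risks.

These results concern what is statistically possible. The recursion \eqref{eq:recursion} visits exponentially many subsamples, and we do not know a polynomial-time algorithm with the same guarantee. We have not optimized the constants or run experiments. The two bounds in Theorem~\ref{thm:sharp} differ by at most a factor of order $\sqrt{\log(2/\kappa)}$, and our bounds in the maximum norm match only up to logarithms. We also do not know the optimal dependence on $\delta$ in Proposition~\ref{prop:convex}, which governs the trade-off between bias and accuracy.

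\appendix
\section{Additional Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
The bound $C/\sqrt n$ follows from Theorem~\ref{thm:main}, so let $\kappa>0$. We modify $\B$ by tapering the weights of the subsample sizes. Let $m=\lceil N/2\rceil$ and $a_t=N+2-t=4\lambda_t$. Then $2\le a_t\le2N$ for $m\le t\le N$, and $a_m\ge m$. Replace \eqref{eq:recursion} by
\begin{equation}\label{eq:taper}
a_tS(I)=a_{t-1}\avg_{i\in I}\big[S(I_{-i})+g_i\big],\qquad|I|=t>m,
\end{equation}
with $S=0$ at size $m$, and keep \eqref{eq:gibbs}. The algorithm draws the size $t\in\{m,\ldots,n\}$ with probability $a_t/W$, where $W=\sum_{t=m}^na_t\in[N^2/18,2N^2]$. Fix a dataset $D$ of size $N$. Unrolling \eqref{eq:taper} gives $L_\B(D)=2S(D)/W$. It therefore suffices to prove
\begin{equation}\label{eq:wanted}
\|S(D)\|\le CN\sqrt{d\log(2/\kappa)}/\kappa.
\end{equation}

\emph{Step 1: one step of the recursion.} Fix $I\subseteq D$ of size $t>m$, and let $w=w(I)$. By \eqref{eq:taper}, $S(I)-\avg_iS(I_{-i})=\avg_ig_i+S(I)/a_{t-1}$. So \eqref{eq:identity} and Lemma~\ref{lem:key} give
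\[
\psi(I)-\avg_i\psi(I_{-i})\le\frac{\ip w{S(I)}}{a_{t-1}}+\tfrac12\E_IH_I-H_I(w).
\]
The identity in (F2) with $v=0$, together with the homogeneity of $H_I$, gives $\ip w{S(I)}=\lambda_t\E_IH_I+\E_I\|u\|^2/s^2-d$. Using $\lambda_t/a_{t-1}\le1/4$, $H_I\ge0$ and \eqref{eq:gap}, we obtain
\begin{equation}\label{eq:drift}
\psi(I)-\avg_i\psi(I_{-i})\le\frac{\E_I\|u\|^2}{s^2a_{t-1}}+\frac{4d}{a_t}.
\end{equation}

\emph{Step 2: the second moment.} Let $G_I=\sum_{i\in I}h_{z_i}$ and $F(I)=\log\E_{\pi_0}e^{-G_I}\le0$. For any nonnegative, positively homogeneous $G$ and any $M\ge1$, the substitution $v\mapsto v/M$ gives
\begin{equation}\label{eq:scaling}
\log\E_{\pi_0}e^{-MG}\ge\log\E_{\pi_0}e^{-G}-d\log M.
\end{equation}
Let $|I|=t\ge m$. Since $-\ip v{g_i}\le h_{z_i}(v)/\kappa$, induction in \eqref{eq:taper} gives $-\ip v{a_tS(I)}\le WH_I(v)/\kappa$. Also $\lambda_t\le N^2/a_t$ and $H_I\le2G_D/N$. Hence
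\[
-\ip v{S(I)}+\lambda_tH_I(v)\le M_tG_D(v),\qquad\text{where } M_t=\frac{6N}{\kappa a_t}\ge1.
\]
Let $u_0$ be the mode of $\pi_I$, and put $\zeta=\|u_0\|/s$. Optimality along the ray through $u_0$ gives $\ip{u_0}{S(I)}-\lambda_tH_I(u_0)=\zeta^2$. Substituting $u=u_0+v$ and using the subadditivity of $H_I$,
\begin{align*}
\psi(I)&\ge\zeta^2/2+\log\E_{\pi_0}\exp\big(-M_tG_D(v)-\ip{u_0}v/s^2\big)\\
&\ge\zeta^2/2-\zeta\sqrt{2d}+F(D)-d\log M_t.
\end{align*}
The second line uses \eqref{eq:scaling} and Jensen's inequality under the measure proportional to $e^{-M_tG_D}\pi_0$. That measure has mode $0$, so it has $\E\|v\|\le s\sqrt{2d}$ by (F2). It follows that
\[
\Psi(I):=\psi(I)-F(D)+d\log M_t+d\ \ge\ \tfrac12\big(\zeta-\sqrt{2d}\big)^2\ge0.
\]
By (F2) again,
\begin{equation}\label{eq:moment}
\E_I\|u\|^2/s^2\le\big(\zeta+\sqrt{2d}\big)^2\le2\Psi(I)+8\sqrt{d\Psi(I)}+8d.
\end{equation}

\emph{Step 3: the initial value.} Let $\Psi_t$ be the average of $\Psi$ over the subsets of $D$ of size $t$, and let $\nu_I\propto e^{-G_I}\pi_0$. By Lemma~\ref{lem:mgf},
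\[
F(I_{-i})-F(I)=\log\E_{\nu_I}e^{h_{z_i}}\le2\E_{\nu_I}h_{z_i}.
\]
By (F2) with $v=0$, $\E_{\nu_I}G_I\le d$. Thus $\avg_iF(I_{-i})-F(I)\le2d/|I|$, and summing over sizes gives $\avg_{|I|=m}F(I)\le F(D)+2d$. For $|I|=m$ we have $S(I)=0$ and $\lambda_mH_I\ge G_I/4$, so \eqref{eq:scaling} gives $\psi(I)\le F(I)+d\log4$. As $M_m\le12/\kappa$, we conclude that $\Psi_m\le Cd\log(2/\kappa)$.

\emph{Step 4: summation.} Combine \eqref{eq:drift}, \eqref{eq:moment} and $\log(M_t/M_{t-1})\le1/a_t$. Averaging over $I$, with Jensen's inequality for the square root, gives
\[
\Psi_t-\Psi_{t-1}\le\frac{2\Psi_t+8\sqrt{d\Psi_t}}{a_{t-1}}+\frac{13d}{a_t}.
\]
Put $\Gamma_t=a_t(a_t-1)\Psi_t$, and multiply by $a_{t-1}a_t$. Since $a_{t-1}=a_t+1$ and $a_t^2\le2a_t(a_t-1)$,
\[
\Gamma_t\le\Gamma_{t-1}+12\sqrt{d\Gamma_t}+26dN.
\]
Hence $\Gamma=\max_t\Gamma_t$ satisfies $\Gamma\le4N^2\Psi_m+12N\sqrt{d\Gamma}+26dN^2$, which gives $\Gamma\le CN^2d\log(2/\kappa)$. Finally, $\psi(D)\le\Psi_N=\Gamma_N/2$. The bound \eqref{eq:final} holds for any value of $S(D)$, and so \eqref{eq:wanted} follows.
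\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
Let $\varepsilon=1/N$. For $\|w\|_*=1$ and $M>0$, monotonicity gives
\[
\ip w{g(z;-Mw)}\le\ip w{g(z;\theta)}+2\|\theta\|_*/M\qquad\text{for all }\theta.
\]
Apply this to finitely many $\theta$ whose images form an $\varepsilon/2$-net of the range of $g(z;\cdot)$. We obtain a finite $M_z>0$ such that
\[
\ip w{g(z;-Mw)}\le\min_{k\in K_z}\ip wk+\varepsilon\qquad\text{whenever }M\ge M_z\text{ and }\|w\|_*=1.
\]
For fixed $M$, put $\theta_w=-Mw/\|w\|_*$ and $\theta_0=0$. With $\mathbb B$ the unit ball, define a loss with parameter $w$ by
\[
g'(z;w)=\frac{g(z;\theta_w)-2\varepsilon w^\sharp}{1+2\varepsilon},\qquad K_z'=\frac{K_z+\varepsilon\mathbb B}{1+2\varepsilon}.
\]
These satisfy \eqref{eq:steer} with $\kappa=1/2$ on $\{z:M_z\le M\}$. Let $\B_M$ run the steering algorithm for $g'$ with target $\tau/(1+2\varepsilon)$, and return $\theta_w$ for the selected direction $w$. If $D$ has size $N$ and $M=\max_{z\in D}M_z$, then Proposition~\ref{prop:core} gives $\|L_{\B_M}(D)-\tau(D)\|\le C\epsilon_T+2\varepsilon$, with $\epsilon_T$ evaluated at $\kappa=1$.

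The actual algorithm $\B$ runs $\B_M$ with $M$ the largest $M_z$ in its calibration set. For all but at most one $i$, the maximum over $D_{-i}$ equals the maximum over $D$. So $\|L_\B(D)-\tau(D)\|\le C\epsilon_T+4/N$, and the last term is absorbed into the first. The same argument applies to the tapered algorithm, since \eqref{eq:wanted} also holds on every dataset.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Let $m=\lceil n/2\rceil$, $\eta=d/(\delta(m+1))$ and $\sigma=\delta/(16\sqrt{\log N})$. Let $\A(J)$ be a sample from
\[
\mu_J(d\theta)\propto\exp\Big(-\eta\sum_{z\in J}\ell(z;\theta)-Q_\sigma(\eta\theta)\Big)d\theta.
\]
The law of $\eta\theta$ is $\sigma$-regular. Fix $J$ of size $m+1$. Write $\ell_i=\ell(z_i;\cdot)$, and let $\E_J$ and $\E_{-i}$ denote expectations under $\mu_J$ and $\mu_{J_{-i}}$.

By Jensen's inequality, $d\mu_{J_{-i}}/d\mu_J\le e^{\Delta_i}$, where $\Delta_i=\eta(\ell_i-\E_J\ell_i)$. Split according to whether $\Delta_i\le\delta/4$. On the complement, use H\"older's inequality with exponents $(2,4,4)$ and (F4). For every $\varphi\ge0$, this gives
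\begin{equation}\label{eq:private}
\E_{-i}\varphi\le e^{\delta/4}\E_J\varphi+e^{2\sigma^2-\delta^2/(128\sigma^2)}(\E_J\varphi^2)^{1/2}\le(1+\tfrac\delta2)\E_J\varphi+2N^{-2}(\E_J\varphi^2)^{1/2}.
\end{equation}
Also, by (F2), for every $\theta'$,
\begin{equation}\label{eq:energy}
\eta\sum_i\E_J\ell_i+\E_JQ_\sigma(\eta\theta)\le\eta\sum_i\ell_i(\theta')+Q_\sigma(\eta\theta')+d.
\end{equation}
Taking $\theta'=0$ shows that $\E_JQ_\sigma(\eta\theta)\le2d/\delta$ and $\avg_i\E_J\ell_i\le2$.

\emph{The gradient.} Let $\bar g=\avg_i\E_J\nabla\ell_i$. Integration by parts gives $(m+1)\bar g=-\E_J[(\nabla Q_\sigma)(\eta\theta)]$. Since $\|\nabla Q_\sigma\|=\sqrt{2(p-1)Q_\sigma}/\sigma$, we get $\|\bar g\|\le Cb$. Take $g=\nabla\ell$ and $K_z$ as in Proposition~\ref{prop:monotone}. For $\|v\|_*=1$, the function $\varphi_i=\ip v{\nabla\ell_i}+h_{z_i}(v)$ takes values in $[0,2]$. Applying \eqref{eq:private} to $\varphi_i$ and averaging over $i$,
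\[
\ip v{L_\A(J)}\le\tfrac\delta2H_J(v)+2\|\bar g\|+4N^{-2}.
\]
As $H_J$ is the support function of $-K_J$, this means that $\dist(L_\A(J),-\frac\delta2K_J)\le Cb$. The same holds for $(1-\delta)L_\A(J)$, because $K_J$ is convex and contains $0$. Now \eqref{eq:main} gives the first claim.

\emph{The loss.} Let $\mathcal G$ be the event that $\widetilde\A$ runs $\A$. By (F4), $(\E_J\ell_i^2)^{1/2}\le\E_J\ell_i+\sigma/\eta\le\E_J\ell_i+\delta N$. Since $4N^{-2}\le1/n\le\delta$, the inequalities \eqref{eq:private} and \eqref{eq:energy} give
\[
\avg_i\E_{-i}\ell_i\le\avg_i\E_J\ell_i+3\delta\le\avg_i\ell_i(\theta')+Cb^2\|\theta'\|_*^2+4\delta.
\]
Take $J=D_{1:m+1}$ and take expectations. By exchangeability, the left side becomes $\E[\ell(Z_{n+1};\hat\theta)\mid\mathcal G]$, which proves the second claim.
\end{proof}

\end{document}
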